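# Uniform Mixing of Infinitely Divisible Moving Average Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lévy density of a moving average $X(t)=\int f(t-x)\Lambda(dx)$ can be estimated with known error bounds if $X$ is $m$-dependent or $\phi$-mixing. We ask which moving averages have the second property without the first. For every integrator $\Lambda$ with finite mean, the coefficient $\phi_{\infty,1}$ of the field on $\mathbb R^d$ is identically one unless $X$ is $m$-dependent. For $d=1$, the classical past–future coefficient and integrators with power tails, we find all $\phi$-mixing kernels. They vanish near $+\infty$ and equal $e^{\kappa t}$ times a periodic trigonometric polynomial near $-\infty$. Exponential tails admit more kernels, and lighter tails admit fewer. Sampling on a lattice can create uniform mixing.

**Keywords:** Infinitely divisible random measure; moving average; $\phi$-mixing; $m$-dependence; zero–one law; heavy tails.

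## 1 Introduction

Let $\Lambda$ be a stationary infinitely divisible (**ID**) independently scattered random measure with finite mean. For $f\in L^1(\mathbb R^d)\cap L^2(\mathbb R^d)$, consider
$$X(t)=\int_{\mathbb R^d}f(t-x)\,\Lambda(dx),\qquad t\in\mathbb R^d. \tag{1}$$
Karcher, Roth, Spodarev and Walk [1] estimate the Lévy density of $\Lambda$ from a sample of $X$. Their basic error bound [1, Theorem 5.1] covers two cases: the sampled field is $m$-dependent, or it is $\phi$-mixing with summability conditions on the coefficients, including $\phi_{\infty,1}$. Their kernels all fall under the first case, and the sequel [2] points out that mixing conditions are hard to verify. We investigate what the second case contains.

Ibragimov showed that a $\phi$-mixing stationary Gaussian sequence is $m$-dependent [3, Section 17.3]. Bradley [4] reached this conclusion for general stationary fields when *both* index sets in the mixing coefficient are unrestricted. Athreya and Pantula [5] tie uniform mixing of a causal autoregression to boundedness of its innovations. For **ID** fields, the criteria in [6] concern the much weaker ergodic-theoretic mixing. The closest work on the positive side is on noncausal stable time series. Gouriéroux and Zakoïan [7] study the forward transition law of the first order autoregression, and Fries [8] describes the future of a stable moving average given one extreme stretch of its past. We know of no earlier classification of $\phi$-mixing kernels for an integrator with jumps.

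Our results are the following.

1. For every $\Lambda$, the field (1) is $m$-dependent as soon as $\phi_{\infty,1}(r)<1$ for one $r$. For $d=1$, every causal $\phi$-mixing moving average is $m$-dependent (Theorem 4.1).
2. Let $d=1$ and let $\Lambda$ have power tails and a polynomially decaying characteristic function. Then $X$ is $\phi$-mixing if and only if $f$ vanishes near $+\infty$ and $f(t)=e^{\kappa t}T(t)$ near $-\infty$, with $T$ a periodic trigonometric polynomial (Theorem 5.2).
3. The dependence on the tails is not monotone. Exponential tails allow further kernels (Theorem 5.6), while superexponential tails allow only $m$-dependence (Theorem 4.3).
4. On a lattice, the second case of [1, Theorem 5.1] contains fields (1) that the first does not (Theorem 6.1).

Two known ideas enter the proofs. To handle irregular tails we adapt the truncated exponential weights of Foss and Korshunov [9] and their concave variants [10]. The limit for $k$ large jumps in Lemma 5.3 is a form of hidden regular variation [11, 12].

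Section 2 fixes the notation and Section 3 states the problem. Section 4 treats arbitrary integrators, Section 5 processes and Section 6 lattice samples. Examples follow in Section 7. Two longer proofs are deferred to the Appendix.

## 2 Preliminaries

We write $|\cdot|$ for the maximum norm and for Lebesgue measure, and $B_R=(-R,R)^d$. Supports are essential supports, $\sigma$-fields are complete, and constants $C$ may change from line to line.

### 2.1 ID Random Measures

Let $\Lambda$ be non-deterministic with Gaussian variance $b_0\ge0$ and Lévy measure $\nu$, and write $\mathbb Ee^{iu\Lambda(A)}=e^{|A|K(u)}$. Throughout,
$$\int_{|z|>1}|z|\,\nu(dz)<\infty,\qquad 0\ne f\in L^1(\mathbb R^d)\cap L^2(\mathbb R^d).$$
The drift does not affect mixing, so we take $\Lambda$ centered. Its jumps are the points $(x,z)$ of a Poisson process with intensity $\mathfrak m=dx\,\nu(dz)$. The integral $I(h)=\int h\,d\Lambda$, see [13], is a Gaussian integral plus the compensated sum of the values $zh(x)$. Splitting at $|z|=1$ gives
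$$\mathbb E|I(h)|\le C(\|h\|_1+\|h\|_2). \tag{2}$$
We write $\Lambda+z\delta_x$ for the result of adding a point. This changes $I(h)$ by $zh(x)$.

Let $\mathcal F_U=\sigma(X(t),\,t\in U)$. For open $U$ and $\rho\in C_c^\infty(U)$, put $f_\rho(x)=\int\rho(s)f(s-x)\,ds$. This function is smooth, integrable and vanishes at infinity. By (2), $I(f_\rho)$ is a limit of Riemann sums of $\rho X$, so it is $\mathcal F_U$-measurable.

### 2.2 Mixing Coefficients

For $\sigma$-fields $\mathcal U,\mathcal V$, let
$$\phi(\mathcal U,\mathcal V)=\sup\{|P(V\mid U)-P(V)|:\ U\in\mathcal U,\ P(U)>0,\ V\in\mathcal V\}.$$
If $D\ge0$ is integrable and $\mathcal U$-measurable, and $0\le F\le1$ is $\mathcal V$-measurable, integration over level sets gives
$$|\mathbb E[DF]-\mathbb ED\,\mathbb EF|\le\phi(\mathcal U,\mathcal V)\,\mathbb ED. \tag{3}$$

As in [1], $\phi_{k,l}(r)$ is the supremum of $\phi(\mathcal F_{\Gamma_1},\mathcal F_{\Gamma_2})$ over index sets at distance at least $r$, with at most $k$ and $l$ elements respectively. Here $k=\infty$ means no restriction. The field is *$m$-dependent* if $\phi_{\infty,\infty}(r)=0$ for some $r$, which holds when $\operatorname{supp}f$ is bounded.

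For $d=1$ we also use the classical coefficient $\phi(r)=\phi(\mathcal F_{(-\infty,0]},\mathcal F_{[r,\infty)})$. The *process* $X$ is called *$\phi$-mixing* if $\phi(r)\to0$.

### 2.3 A Concentration Inequality

If $J$ is compound Poisson with intensity $\lambda$ and jumps of modulus at least $\varepsilon$, then $\sup_uP(u\le J\le u+\varepsilon)\le C\lambda^{-1/2}$ with an absolute constant $C$ [14, Chapter III].

Let $P'$ have $P$-density proportional to $e^{I(h)}$, and let $\mathfrak m(E)<\infty$. The density factorizes, so under $P'$ the points in $E$ are Poisson with intensity $e^{zh(x)}\mathfrak m$ and independent of the rest of $\Lambda$. Hence, if $|zf(t-x)|\ge\varepsilon$ on $E$,
$$P'(|X(t)|\le a)\le C(1+a/\varepsilon)\Big(\int_Ee^{zh(x)}\,d\mathfrak m\Big)^{-1/2}. \tag{4}$$

## 3 Mixing Problem

**The Mixing Problem.** *Describe the pairs $(f,\Lambda)$ for which (1) is uniformly mixing but not $m$-dependent.*

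We consider three versions: $\phi_{\infty,1}$ on $\mathbb R^d$, the coefficient $\phi(r)$ on $\mathbb R$, and $\phi_{k,l}$ on $\mathbb Z^d$. All negative results rest on (3). We reweight $P$ by a function of some observations so that other, distant observations become large.

## 4 Necessary Conditions for an Arbitrary Integrator

**Theorem 4.1.**

*(a) If the field $\{X(t),\,t\in\mathbb R^d\}$ has $\phi_{\infty,1}(r)<1$ for some $r$, it is $m$-dependent.*

*(b) Let $d=1$ and $\phi(r)<1$ for some $r$. If $\nu=0$, then $X$ is $m$-dependent. If $\nu\neq0$, then $\operatorname{supp}f$ is bounded above.*

If $\nu=0$, conditioning on large $X(0)$ shows that $\phi(\mathcal F_{\{0\}},\mathcal F_{\{t\}})=1$ whenever $X(0)$ and $X(t)$ are correlated. This is Ibragimov's argument, and it settles the Gaussian case.

Let $\nu\ne0$. Choose $\rho\in C_c^\infty(B_1)$ with $g=f_\rho\ne0$, and put
$$Y(s)=I(g(\cdot-s)),\qquad Y=Y(0),\qquad y=y(x,z)=zg(x).$$
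Then $Y(s)$ is $\mathcal F_{s+B_1}$-measurable. Multiplying $\rho$ by a constant, we may assume $\mathfrak m(y>1)>0$. Note that $\int_{y>1}y\,d\mathfrak m<\infty$. Define
$$M(\theta)=\int_{y>1}e^{\theta y}\,d\mathfrak m,\qquad\theta^*=\sup\{\theta\ge0:M(\theta)<\infty\}.$$
Let $Y^-$ be $Y$ minus the sum of its jumps $y>1$. Its jumps are bounded above, so $\mathbb Ee^{\theta Y^-}<\infty$ for all $\theta\ge0$. Thus, if $M(\theta)<\infty$, there is a law $P_\theta$ with density proportional to $e^{\theta Y}$.

If $0<\theta^*<\infty$, there is a compact set $C_0$ with
$$\int_{y>1,\ x\notin C_0}e^{2\theta^*y}\,d\mathfrak m<\infty. \tag{5}$$
Indeed, points with $z>0$ contribute only if $\gamma=\max g>0$. Since $g>\gamma/2$ on an open set, $M(\theta^*/2)<\infty$ gives $\int_{z>2/\gamma}e^{\theta^*\gamma z/4}\nu(dz)<\infty$. Off a compact set we have $|g|\le\gamma/16$. There the integrand in (5) is at most $|g(x)|\,ze^{\theta^*\gamma z/8}\,\mathbf 1\{z>2/\gamma\}$, which is integrable. Points with $z<0$ are treated in the same way.

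The next lemma, proved in the Appendix, shows that a single large jump can be forced without any regularity of the tails.

**Lemma 4.2.** *Let $\theta^*<\infty$, $M(\theta^*)<\infty$ and $Q=P_{\theta^*}$. There are laws $Q_n$ with $\sigma(Y)$-measurable $P$-densities, and random points $(\xi_n,\zeta_n)$ independent of $\Lambda$, such that:*

1. *$(\xi_n)$ is tight and $|\zeta_n|\to\infty$ in probability;*
2. *the total variation distance between the law of $\Lambda$ under $Q_n$ and the law of $\Lambda+\zeta_n\delta_{\xi_n}$ under $Q$ tends to zero.*

*Proof of Theorem 4.1.* Both parts follow from this claim. For each $\eta\in(0,1/7)$ there is $R$ such that, for every $t_0\in\operatorname{supp}f$,
$$\phi(\mathcal F_{B_R},\mathcal F_{\{t\}})\ge1-7\eta\quad\text{for some }t\text{ with }|t-t_0|\le R. \tag{6}$$
Fix $a$ with $P(|X(0)|\le a)\ge1-\eta$. Given $t_0$, choose $\varepsilon>0$ and $A\subset t_0+B_1$ with $|A|>0$ and $|f|>\varepsilon$ on $A$.

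*Case 1: $\theta^*=\infty$ or $M(\theta^*)=\infty$.* There is a compact set $C_1$ such that
$$M_1(\theta)=\int_{y>1,\ x\in C_1}e^{\theta y}\,d\mathfrak m\to\infty\quad\text{as }\theta\uparrow\theta^*.$$
This is clear for $\theta^*=\infty$ and follows from (5) otherwise. Put $E_t=\{y>1,\ x\in C_1,\ t-x\in A\}$. Then
$$\int dt\int_{E_t}e^{\theta y}\,d\mathfrak m=|A|\,M_1(\theta),$$
and only $t$ in the bounded set $C_1+A$ contribute. So there are $t_\theta\in C_1+A$ for which the inner integral tends to infinity. On $E_t$ we have $|zf(t-x)|\ge\varepsilon/\|g\|_\infty$. By (4), $P_\theta(|X(t_\theta)|\le a)\to0$, and (3) gives (6).

*Case 2: the assumptions of Lemma 4.2 hold.* We first locate the added jump. Take a compact cube $C_2$ that contains each $\xi_n$ with probability at least $1-\eta$. Let $S_0$ be the compact set where $|g|$ is maximal, and choose $R$ with $C_2\cup(C_2-S_0)\subset B_{R-2}$. This $R$ does not depend on $t_0$.

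For $x\in C_2$, the function $s\mapsto|g(x-s)|$ is maximal exactly on $x-S_0$, and this set determines $x$. Hence the functions $g(x-\cdot)$, $x\in C_2$, are nonzero and pairwise non-proportional on $B_{R-2}$.

Choose a density point $t_*\in A$ and $\tau\in(0,1)$ with $|(t_*+B_{2\tau})\setminus A|\le\eta|B_\tau|$. By compactness, there are finitely many $s_j\in B_{R-2}$ and $\omega>0$ with the following property. The vectors $(g(x-s_j))_j$, $x\in C_2$, are nonzero, and the lines $\ell(x)$, $\ell(x')$ they span form an angle of at least $\omega$ whenever $|x-x'|\ge\tau$.

Take a finite set $C'\subset C_2$ such that each $\ell(x)$ is within angle $\omega/4$ of some $\ell(x')$, $x'\in C'$. Let $\hat\xi\in C'$ be a point whose line is closest to the vector $(Y(s_j))_j$. Then $\hat\xi$ is $\mathcal F_{B_R}$-measurable.

Evaluate all variables at $\Lambda+\zeta_n\delta_{\xi_n}$ with $\Lambda$ distributed according to $Q$, and denote probabilities by $\tilde Q_n$. The term $\zeta_ng(\xi_n-s_j)$ dominates the vector $(Y(s_j))_j$ when $\xi_n\in C_2$. So $\tilde Q_n(|\hat\xi-\xi_n|\ge\tau)\le2\eta$ for large $n$. By Markov's inequality, there is $x_n\in C'$ such that $U_n=\{\hat\xi=x_n\}$ satisfies
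$$\tilde Q_n(U_n)\ge\frac1{2\operatorname{card}C'},\qquad\tilde Q_n(|\xi_n-x_n|\ge\tau\mid U_n)\le4\eta.$$
Averaging over $t\in t_*+x_n+B_\tau$, we find $t_n$ in this cube with $\tilde Q_n(t_n-\xi_n\notin A\mid U_n)\le5\eta$.

The added point contributes $\zeta_nf(t_n-\xi_n)$ to $X(t_n)$. The remaining part is tight, because $X$ is stationary under $P$ and $Q\ll P$. Thus
$$\limsup_n\tilde Q_n(|X(t_n)|\le a\mid U_n)\le5\eta.$$
By Lemma 4.2, the same holds for $Q_n(\cdot\mid U_n)$, whose density is $\mathcal F_{B_R}$-measurable. Since $|t_n-t_0|\le R$, (3) yields (6). ∎

In particular, a $\phi$-mixing moving average process is $m$-dependent if it is causal, or if its time reversal is also $\phi$-mixing. For light tails there is a zero–one law.

**Theorem 4.3.** *Assume $\int_{|z|>1}e^{\theta|z|}\nu(dz)<\infty$ for all $\theta>0$. Let $U,V\subset\mathbb R^d$, and suppose that $f$ is bounded or $U$ is open. Then $\phi(\mathcal F_U,\mathcal F_V)\in\{0,1\}$. If $d=1$ and $\phi(r)<1$ for some $r$, then $X$ is $m$-dependent.*

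*Proof.* The Gaussian case is as above, so let $\nu\ne0$. If $f(s-\cdot)f(t-\cdot)=0$ a.e. for all $s\in U$ and $t\in V$, the two $\sigma$-fields are independent.

Otherwise there are $t\in V$ and a bounded $h$ with $h\,f(t-\cdot)\ne0$, where $h=f(s-\cdot)$ with $s\in U$, or $h=f_\rho$ with $\rho\in C_c^\infty(U)$. After a possible change of sign of $h$, the set $\{zh(x)>\varepsilon,\ |zf(t-x)|>\varepsilon\}$ has positive finite measure for some $\varepsilon>0$. Apply (4) to $\theta h$ and let $\theta\to\infty$. By (3), the coefficient equals one.

For the last statement take $U=(-\infty,0)$ and $V=[r,\infty)$. The first alternative then holds, and it gives $m$-dependence. ∎

## 5 $\phi$-Mixing Moving Average Processes

In this section $d=1$.

### 5.1 Kernels of Finite Type

Call $f$ *of finite type* if, for some $c>0$, it vanishes on $(c,\infty)$ and is an exponential polynomial on $(-\infty,-c)$. Complex exponents are allowed. If this polynomial is zero, $X$ is $m$-dependent.

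Otherwise the functions $x\mapsto f(s-x)$ on $(0,\infty)$, $s\le-c$, span a space of finite dimension $n\geq1$. Let $G:(0,\infty)\to\mathbb R^n$ list a basis, and put
$$Z_r=\int_0^rG\,d\Lambda,\qquad Z^r=\int_r^\infty G\,d\Lambda,\qquad Z=Z_r+Z^r.$$

**Lemma 5.1.** *If $Z_r$ has a density $q_r$, and $q$ is the density of $Z$, then*
$$\phi(r+2c)\le\operatorname*{ess\,sup}_{u:\,q(u)>0}\frac{\mathbb E|q_r(u-Z^r)-q_r(u)|}{q(u)}.$$

*Proof.* The variables $X(s)$, $s\le-c$, are functions of $Z$ and of the restriction of $\Lambda$ to $(-\infty,0]$. An event $V\in\mathcal F_{[r+c,\infty)}$ depends only on the restriction to $(r,\infty)$. So it suffices to condition on $Z$. By Bayes' formula,
$$P(V\mid Z=u)-P(V)=\frac{\mathbb E\big[(\mathbf 1_V-P(V))\,(q_r(u-Z^r)-q_r(u))\big]}{q(u)}.\qquad∎$$

### 5.2 Power Tails

We use two assumptions.

**(P1)** Outside a bounded set, $\nu$ has a density with $v_0(z)\sim c_\pm|z|^{-1-\alpha}$ as $z\to\pm\infty$, where $\alpha>1$ and $c_\pm>0$.

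**(P2)** $|e^{K(u)}|\le C(1+|u|)^{-\beta}$ for some $\beta>0$.

Condition (P2) is the analogue for $\Lambda$ of the upper bound in (H3) of [1]. Both conditions hold for stable integrators with $1<\alpha<2$ and jumps of both signs. They also hold for Brownian motion plus two-sided Pareto jumps of any index $\alpha>1$.

**Theorem 5.2.** *Under (P1) and (P2), the following are equivalent.*

*(i) $\phi(r)<1$ for some $r$.*

*(ii) $X$ is $\phi$-mixing.*

*(iii) There are $c,\kappa>0$ and a periodic trigonometric polynomial $T$, possibly zero, such that almost everywhere*
$$f(t)=0\ \text{ for }t>c,\qquad f(t)=e^{\kappa t}T(t)\ \text{ for }t<-c.$$

*In this case $\phi(r)=O(e^{-\kappa r})$.*

Two lemmas are needed. The first concerns what the past reveals about $k$ large jumps. Let $\mathcal R$ be any countable dense subset of $C_c^\infty(-\infty,0)$. For $\sigma=\sum_{i=1}^kz_i\delta_{x_i}$, put
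$$S(\sigma)=\big(\langle f*\sigma,\rho\rangle\big)_{\rho\in\mathcal R}=\Big(\sum_iz_if_\rho(x_i)\Big)_{\rho\in\mathcal R}\in\mathbb R^{\mathcal R}.$$
Let $\Sigma_k$ be the closure, in the product topology, of the set of all $S(\sigma)$ with at most $k$ atoms. Let $\mu_k$ be the $k$-th power of the measure $\mu(dx,dz)=c_{\operatorname{sign}z}|z|^{-1-\alpha}dx\,dz$.

**Lemma 5.3.** *Assume (P1) and $\max\operatorname{supp}f=0$. Every point outside $\Sigma_{k-1}$ has a neighborhood $O$, disjoint from $\Sigma_{k-1}$, with $\mu_k(S\in O)<\infty$. For every Borel set $B$ disjoint from $\Sigma_{k-1}$,*
$$\mu_k\big(S\in B,\ \max_ix_i\le r\big)\ge(1-\phi(r))\,\mu_k(S\in B). \tag{7}$$

The proof is in the Appendix. The second lemma is a multivariate bound of Kesten type. Put $w(y)=\frac\alpha2(1+|y|)^{-1-\alpha}$.

**Lemma 5.4.** *Let $\vartheta$ be a random vector in $\mathbb R^n$ such that $n$ independent copies are a.s. linearly independent. Let $y$ be independent of $\vartheta$ with density $w$, and let $\Pi$ be the law of $y\vartheta$. Then*
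$$\Pi^{*(n+1)}\le(n+1)2^{n(1+\alpha)}\,\Pi^{*n}.$$

*Proof.* Take independent copies $y_i\vartheta_i$, $i=0,\dots,n$. Let $E$ be the event that, among all choices of $n$ of these vectors, those with $i\ge1$ have the largest absolute determinant. By symmetry,
$$\Pi^{*(n+1)}(B)\le(n+1)\,P\Big(E,\ \sum_{i=0}^ny_i\vartheta_i\in B\Big).$$
Write $y_0\vartheta_0=\sum_{i\ge1}d_i\vartheta_i$. The $d_i$ do not involve $y_1,\dots,y_n$, and the sum above equals $\sum_{i\ge1}(y_i+d_i)\vartheta_i$. On $E$, Cramer's rule gives $|d_i|\le|y_i|$, so $w(y_i)\le2^{1+\alpha}w(y_i+d_i)$. Now substitute $y_i+d_i$ for $y_i$. ∎

*Proof of Theorem 5.2.* Clearly (ii) implies (i).

**(i) implies (iii).** By Theorem 4.1 and a translation, $\max\operatorname{supp}f=0$. We may assume that the support is unbounded.

*Step 1: periodicity.* Apply (7) with $k=1$ to the complement $B$ of the $\sigma$-compact cone $\{S(z\delta_x):x\le r,\ z\in\mathbb R\}$. The left side vanishes, so $\mu(S\in B)=0$. Hence there are $x>r\ge x'$ and $\lambda\in\mathbb R$ with $f(s-x)=\lambda f(s-x')$ for a.e. $s<0$.

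Thus $f(t-p)=\lambda f(t)$ near $-\infty$, where $p=x-x'$. Unboundedness of the support and integrability give $0<|\lambda|<1$. After doubling $p$, we can write $\lambda=e^{-\kappa p}$ with $\kappa>0$. So $f$ agrees near $-\infty$ with $\tilde f(t)=e^{\kappa t}T(t)$, where $T\neq0$ is $p$-periodic and locally square integrable.

Define $c_0\in\mathbb R$ by $\min\operatorname{supp}(f-\tilde f)=-c_0$, and put $Df=\lambda f-f(\cdot-p)$. Since $D\tilde f=0$, also $\min\operatorname{supp}Df=-c_0$. We record the following fact.

$(*)$ *If $\tau\ne0$ is a distribution with finite support in $(-\infty,c_0)$, then $Df*\tau\neq0$ on $(-\infty,0)$.*

To see this, let $x$ be the leftmost point of $\operatorname{supp}\tau$. For small $\varepsilon>0$, on $(-\infty,x-c_0+\varepsilon)$ the distribution $Df*\tau$ is a nonzero constant coefficient differential operator applied to $Df(\cdot-x)$. If it vanished there, so would $Df(\cdot-x)$, by uniqueness for linear differential equations. This contradicts the choice of $c_0$.

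*Step 2: a past that requires $k$ jumps.* Suppose that $T$ has nonzero Fourier coefficients $\hat T(n_j)$ for infinitely many $0<n_1<n_2<\cdots$. Put $\omega=2\pi/p$, and take $\chi\in C_c^\infty(-\infty,0)$ with $\sum_{j\in\mathbb Z}\chi(\cdot+jp)=1$. Then
$$\int e^{-\kappa s}\chi(s)e^{-in_j\omega s}\tilde f(s-x)\,ds=p\,\hat T(n_j)\,e^{-\kappa x}e^{-in_j\omega x}.$$
So there are real $\rho_j\in C_c^\infty(-\infty,0)$ with $\tilde f_{\rho_j}(x)=e^{-\kappa x}\cos(n_j\omega x)$. Choose $\mathcal R$ to contain all $\rho_j$ and to be stable under $\rho\mapsto\rho(\cdot+p)$.

Fix $k$ and put $\mathbf c(x)=(\cos n_j\omega x)_{j\le2k-1}$. Let $\mathcal Z\subset\mathbb R^{2k-1}$ be the closure of the set of linear combinations of $k-1$ such vectors. The $2k-1$ coordinates of a combination are polynomials in $2k-2$ variables, namely the coefficients and the numbers $\cos\omega x_i$. They are therefore algebraically dependent, and $\mathcal Z\ne\mathbb R^{2k-1}$.

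Some combination of $k$ vectors lies outside $\mathcal Z$. Otherwise $\mathcal Z+\mathbb R\mathbf c(x)\subset\mathcal Z$ for every $x$, which is impossible because the $\mathbf c(x)$ span the space. By periodicity, we obtain $\sigma=\sum_{i=1}^kz_i\delta_{x_i}$ with $x_i>c_0$, $z_i\ne0$ and
$$(S(\sigma)_{\rho_j})_{j\le2k-1}\notin\mathcal Z. \tag{8}$$

We claim that $S(\sigma)\notin\Sigma_{k-1}$. Suppose that $S(\sigma_m)\to S(\sigma)$, where each $\sigma_m$ has at most $k-1$ atoms. Along a subsequence, the number of atoms is constant and their positions converge in $[-\infty,\infty]$. Write $\sigma_m=\sigma_m^-+\sigma_m^0+\sigma_m^+$ according to whether the limit is $-\infty$, lies in $(-\infty,c_0)$, or lies in $[c_0,\infty]$. For fixed $\rho\in\mathcal R$ and large $m$,
$$\langle f*\sigma_m^-,\rho\rangle=0,\qquad\langle f*\sigma_m^+,\rho\rangle=\langle\tilde f*\sigma_m^+,\rho\rangle. \tag{9}$$
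Using this for $\rho$ and $\rho(\cdot+p)$, we get $\langle Df*\sigma_m^0,\rho\rangle\to\langle Df*\sigma,\rho\rangle=0$.

In each cluster of atoms with a common limit $x$, expand $\sigma_m^0$ in Newton divided differences. On smooth functions these converge to the linearly independent functionals $\varphi\mapsto\varphi^{(i)}(x)/i!$. If the coefficient vectors did not tend to zero, we could divide by their norms and pass to a limit $\tau\ne0$ contradicting $(*)$. Hence $S(\sigma_m^0)\to0$. By (9), the vector in (8) is then a limit of elements of $\mathcal Z$. This contradiction proves the claim.

*Step 3: conclusion.* Let $O$ be the neighborhood of $S(\sigma)$ from Lemma 5.3, and put
$$B=\{u\in O:\ \lambda u_\rho=u_{\rho(\cdot+p)}\text{ for all }\rho\in\mathcal R\}.$$
By $(*)$, up to a $\mu_k$-null set, $S\in B$ holds exactly when $S\in O$ and all $x_i\ge c_0$. By continuity of $S$, we have $0<\mu_k(S\in B)<\infty$.

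For $x\ge c_0$, the map $(x,z)\mapsto(x+p,z/\lambda)$ leaves $S$ unchanged and multiplies $\mu$-measures by $\lambda^\alpha$. Summing $k$ geometric series gives, for $j\in\mathbb N$,
$$\mu_k\big(S\in B,\ \max_ix_i\le c_0+jp\big)=(1-\lambda^{\alpha j})^k\,\mu_k(S\in B).$$
Fix $j$ with $c_0+jp\ge r$. Then (7) gives $1-\phi(r)\le(1-\lambda^{\alpha j})^k$ for every $k$, contrary to (i). So $T$ is a trigonometric polynomial.

**(iii) implies (ii) and the rate.** Let $T\ne0$ have period $p$. In Section 5.1 we then have $G(x)=e^{-\kappa x}\vartheta(x)$, where the components of $\vartheta$ are linearly independent $p$-periodic trigonometric polynomials. The function $\det(\vartheta(x_1),\dots,\vartheta(x_n))$ is analytic and not identically zero. So Lemma 5.4 applies to $\vartheta(x)$ with $x$ uniform on $[0,p]$.

*Step 1: an envelope.* Take an even integer $\ell\ge n(1+\alpha)$, and put
$$\psi(u)=(1+|u|)^{-\ell},\qquad\Psi=\psi*\sum_{j=0}^n\Pi^{*j}.$$
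Restricting $(x_1,\dots,x_n)$ to a set of positive measure on which the determinant is bounded away from zero shows that $\psi\le C\,\Pi^{*n}$ as measures. With Lemma 5.4, this gives
$$\Psi(u-v)\le(1+|v|)^\ell\,\Psi(u),\qquad\Psi*\Pi\le C\Psi,\qquad\Psi\le C\,\Pi^{*n}. \tag{10}$$

*Step 2: a lower bound for the law of $Z$.* Choose $z_0\ge1$ such that $v_0(z)|z|^{1+\alpha}$ lies between two positive constants for $|z|>z_0$. A point $(x,z)$ contributes $y\vartheta(x)$ to $Z$, where now $y=ze^{-\kappa x}$. In the coordinates $(x\bmod p,\,y)$, the points with $x>0$ and $|z|>z_0$ have intensity
$$\sum_{j\ge0}e^{\kappa(x+jp)}\,v_0\big(ye^{\kappa(x+jp)}\big)\,\mathbf 1\{|y|e^{\kappa(x+jp)}>z_0\}. \tag{11}$$
The first nonzero term is at least $w(y)/C$. So $Z$ is the sum of a compound Poisson vector with Lévy measure $\Pi/C$ and an independent vector $Z'$. By (10), the law of $Z$ dominates the measure with density $\mathbb E\Psi(\cdot-Z')/C$, and hence
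$$\operatorname{Law}(Z)\ge\Psi/C. \tag{12}$$

*Step 3: an upper bound for $q_r$.* Write $Z_r=U_r+J_r$ and $Z^r=U^r+J^r$, where $J_r$ and $J^r$ sum the contributions with $|y|>z_0$. The four vectors are independent. By (11), the Lévy measures of $J_r$ and $J^r$ are at most $C\Pi$ and $Ce^{-\alpha\kappa r}\Pi$, respectively.

Each cumulant of $U^r$ is $O(e^{-\kappa r})$. Indeed, for $j\ge2$ and $|y|\le z_0$ we have $|y|^j\le C_je^{-\kappa x}\min(z^2,|z|)$, and $\mathbb E|U^r|=O(e^{-\kappa r})$ by (2). Therefore
$$\mathbb E\big[|U^r|(1+|U^r|)^\ell\big]=O(e^{-\kappa r}). \tag{13}$$
In the same way, each moment of $U_r-U_{r_0}$ is bounded uniformly in $r\ge r_0$.

There is $\varepsilon>0$ such that, for every unit vector $e$, we have $|\langle e,\vartheta\rangle|\ge\varepsilon$ on a subset of $[0,p]$ of measure at least $\varepsilon$. The characteristic function of $J_{r_0}$ is bounded away from zero. So for $r_0=jp$, (P2) gives
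$$\big|\mathbb Ee^{i\langle u,U_{r_0}\rangle}\big|\le C\exp\int_0^{r_0}\operatorname{Re}K(\langle u,G(x)\rangle)\,dx\le C_j(1+|u|)^{-\beta\varepsilon j}.$$
As $U_{r_0}$ has bounded jumps, derivatives of order at most $\ell$ cost only a factor $C(1+|u|)^\ell$. Fix $j$ large. By Fourier inversion, $U_{r_0}$ has a $C^1$ density which, together with its gradient, is $O(\psi)$.

Convolving with the laws of $U_r-U_{r_0}$ and $J_r$, and using (10), we obtain
$$q_r+|\nabla q_r|\le C\sum_{k\ge0}\frac{C^k}{k!}\,\Psi*\Pi^{*k}\le C\Psi,\qquad r\ge r_0. \tag{14}$$

*Step 4: conclusion.* Split according to the number $k$ of jumps in $J^r$. By (10), (13) and (14),
$$\mathbb E|q_r(u-Z^r)-q_r(u)|\le\mathbb E|q_r(u-U^r)-q_r(u)|+C\sum_{k\ge1}\frac{(Ce^{-\alpha\kappa r})^k}{k!}\Psi(u)\le Ce^{-\kappa r}\Psi(u).$$
Lemma 5.1 and (12) complete the proof. ∎

**Remark 5.5.** The implication from (i) to (iii) does not use (P2). The converse fails without it. Let $\Lambda$ be compound Poisson, without centering, with $v_0=aw$ and $0<a<\kappa$. Let $f(t)=e^{\kappa t}\mathbf 1\{t<0\}$. Long intervals without jumps give $P(|X(0)|<\varepsilon)\ge\varepsilon^{a/\kappa}/C$. The part of this event with a jump in $[0,r]$ has probability $O(\varepsilon)$. So, given $|X(0)|<\varepsilon$, we have $|X(r)|<\varepsilon e^{\kappa r}$ with probability tending to one as $\varepsilon\to0$. Since $X(r)$ has no atoms, $\phi(r)=1$ for all $r$.

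### 5.3 Exponential Tails

The periodicity in Theorem 5.2 is not needed when the tails are exponential.

**Theorem 5.6.** *Let $b_0>0$. Assume $\nu(dz)\ge c_1e^{-|z|/c_1}dz$ and $\int_{|z|>1}e^{\theta|z|}\nu(dz)<\infty$ for some $c_1,\theta>0$. Then $X$ is $\phi$-mixing for every kernel of finite type.*

*Proof.* We show that $Z_1$ has a density with
$$q_1(u-v)\le e^{L|v|}q_1(u)\quad\text{for all }u,v \tag{15}$$
and some $L$. This property is preserved under convolution and under mixing.

Choose disjoint intervals $\Delta_1,\dots,\Delta_n\subset(0,1)$ such that the matrix $A=(G(x_1),\dots,G(x_n))$ has a uniformly bounded inverse for $x_i\in\Delta_i$. There is $s>0$ such that the covariance $b_0\int_0^1GG^\top dx$ of the Gaussian part dominates $s^2AA^\top$ for all these $A$.

Represent the points over $\Delta_i$ that come from the component $c_1e^{-|z|/c_1}dz$ as the first $N_i$ terms of an i.i.d. sequence, with $N_i$ Poisson. Let $(x_i,z_i)$ be the first term. Condition on all jump data except the $z_i$ and, when $N_i\le1$, the value of $N_i$.

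Conditionally, $Z_1$ is the sum of $Av$ and an independent vector, where $v$ has independent coordinates. Each coordinate is $N(0,s^2)$ convolved with a Laplace law, or with a fixed nontrivial mixture of that law and $\delta_0$. These finitely many densities have bounded logarithmic derivatives, which proves (15).

Hence (15) holds for every $q_r$ with $r\ge1$, and Lemma 5.1 gives
$$\phi(r+2c)\le\frac{\mathbb Ee^{L|Z^r|}-1}{\mathbb Ee^{-L|Z^r|}}.$$
The integrable exponential polynomial $G$ decays exponentially. So $\mathbb Ee^{\langle u,Z^r\rangle}\to1$ for every $u\in\mathbb R^n$, and the bound tends to zero. ∎

## 6 Low Frequency Samples

We now take the coefficients $\phi_{k,l}$ of the sampled field $\{X(j),\,j\in\mathbb Z^d\}$, as in [1]. If $f$ is bounded and $\Lambda$ has all exponential moments, Theorem 4.3 and its proof show that $\phi_{1,1}(r)<1$ already forces $m$-dependence. Heavy tails change this.

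**Theorem 6.1.** *Let $\Lambda$ be compound Poisson with Lévy density $w$, and let $(\varepsilon_r)_{r\in\mathbb N}$ be any positive sequence. There is an indicator kernel $f$ whose sampled field is not $m$-dependent and satisfies $\phi_{\infty,l}(r)\le l\varepsilon_r$ for all $l,r\in\mathbb N$.*

*Proof.* Choose disjoint sets $I_k\subset[0,1)^d$, $k\in\mathbb Z^d$, of positive measure, with $|I_0|=1/2$. Put $\Delta=\bigcup_k\big(I_k\cup(I_k-k)\big)$ and $f=\mathbf 1_{-\Delta}$, so that $X(j)=\Lambda(j+\Delta)$. The set $j+I_k$ enters exactly $X(j)$ and $X(j+k)$. In particular, any two observations are dependent.

Let $\Gamma_1,\Gamma_2$ be at distance at least $r$, with $\operatorname{card}\Gamma_2\le l$. For $j\in\Gamma_1$, put
$$D_j=(j+\Delta)\cap(\Gamma_2+\Delta),\qquad E_j=D_j\cup(j+I_0).$$
Then $\sum_j|D_j|\le2l\sum_{|k|\ge r}|I_k|$. Let $N_j$ and $U_j$ be the number and the sum of the jumps in $E_j$.

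The sets $E_j$ are disjoint, and among the observations in $\Gamma_1$ only $X(j)$ involves $E_j$. So these observations are functions of $U=(U_j)$ and of data independent of $\sigma(U)\vee\mathcal F_{\Gamma_2}$. If there is no jump in $\bigcup_jD_j$, the observations in $\Gamma_2$ coincide with a vector independent of $U$. Since $|E_j|\ge1/2$, we get
$$\phi(\mathcal F_{\Gamma_1},\mathcal F_{\Gamma_2})\le2\operatorname{ess\,sup}P\Big(\text{a jump in }\bigcup_jD_j\ \Big|\ U\Big)\le4\sum_j|D_j|\operatorname{ess\,sup}\mathbb E[N_j\mid U_j].$$
Lemma 5.4 with $n=1$ gives $w^{*k}\le C^{k-1}w$. With $a=|E_j|\le3/2$, it follows for a.e. $u\ne0$ that
$$\mathbb E[N_j\mid U_j=u]\le\frac{\sum_{k\geq 1}k\,a^kw^{*k}(u)/k!}{a\,w(u)}\le e^{3C/2}.$$
On $\{U_j=0\}$ we have $N_j=0$ a.s. Thus $\phi_{\infty,l}(r)\le Cl\sum_{|k|\ge r}|I_k|$ with $C$ depending only on $\alpha$. It remains to take the $I_k$, $k\ne0$, small enough. ∎

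For $\alpha>4$ and $\varepsilon_r=e^{-r}$, this field meets the moment and $\phi$-mixing hypotheses of [1, Theorem 5.1] without being $m$-dependent. By Theorem 4.1, the same field has $\phi_{\infty,1}\equiv1$ before sampling.

## 7 Examples

Let $d=1$, and let $\Lambda$ be Brownian noise plus compound Poisson noise with Gaussian, Laplace or Pareto jumps, the last with density $w$. The table shows whether $X$ is $\phi$-mixing, by Theorems 4.1, 4.3, 5.2 and 5.6. Each "no" means $\phi(r)=1$ for all $r$.

| Kernel $f(t)$ | Gaussian | Laplace | Pareto |
|---|---|---|---|
| bounded support | yes | yes | yes |
| $e^{-t}\,\mathbf 1\{t>0\}$ | no | no | no |
| $e^{t}\,\mathbf 1\{t<0\}$ | no | yes | yes |
| $e^{t}(\cos t+\cos2t)\,\mathbf 1\{t<0\}$ | no | yes | yes |
| $e^{t}(\cos t+\cos\sqrt2\,t)\,\mathbf 1\{t<0\}$ | no | yes | no |
| $(e^{t}+e^{2t})\,\mathbf 1\{t<0\}$ | no | yes | no |

The second and third rows are an Ornstein–Uhlenbeck process and its time reversal. So the time asymmetry of $\phi$-mixing, known from Markov chains constructed by Rosenblatt (see [15, Section 2.2]), already occurs in this standard model.

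The classification in Theorem 5.2 is complete under (P1) and (P2). For exponential tails, the necessary condition of Theorem 4.1 and the sufficient condition of Theorem 5.6 leave a gap. Integrators with infinite mean are not treated here.

## Appendix

*Proof of Lemma 4.2.* Under $Q$, the points with $y>1$ are Poisson with finite intensity $\mathfrak n=e^{\theta^*y}\mathbf 1\{y>1\}\mathfrak m$, and are independent of the rest of $\Lambda$. Denote their $y$-values by $y_i$. By definition of $\theta^*$, $\int e^{\varepsilon y}d\mathfrak n=\infty$ for all $\varepsilon>0$.

For $\varepsilon>0$ and $b\ge0$, put $h(u)=\varepsilon\max(u,0)$ for $u\le b$. For $u>b$, put
$$h(u)=\begin{cases}\varepsilon b,&\theta^*>0,\\ \varepsilon b+\log\big(1+\varepsilon(u-b)\big),&\theta^*=0.\end{cases}$$
Then $h$ is nondecreasing, $\varepsilon$-Lipschitz, and concave on $[0,\infty)$. Let $H=e^h-1$.

The integral $\int H(y)\,d\mathfrak n$ is finite and continuous in $b$. It is $O(\varepsilon)$ at $b=0$ and tends to infinity with $b$. Fix $\delta\in(0,1)$. For small $\varepsilon$, choose $b>0$ so that the integral equals $\delta$, and let $(\xi,\zeta)$ have law $H(y)\mathfrak n/\delta$. All limits below are as $\varepsilon\to0$. Since $H(y)\le e^{\varepsilon y}-1$ and $\mathfrak n$ is finite, $y_*=\zeta g(\xi)\to\infty$ in probability. Hence also $|\zeta|\to\infty$.

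By subadditivity, $h(Y)\le\varepsilon\max(Y^-,0)+\sum_ih(y_i)$. Therefore
$$\mathbb E_QH(Y)\le e^\delta-1+o(1). \tag{16}$$
For $0\le F\le1$, apply the Mecke formula to the point with strictly largest $y_i$, when there is one. This gives
$$\mathbb E_Q[H(Y)F(\Lambda)]\ge\delta\,\mathbb E_Q\Big[\frac{H(Y+y_*)}{H(y_*)}\,\mathbf 1\{y_*>y_i\text{ for all }i\}\,F(\Lambda+\zeta\delta_\xi)\Big].$$
By concavity, $0\le(\log H)'\le h'+h'/h\le\varepsilon+1/u$ at a.e. $u>0$. So the ratio and the indicator tend to one in probability. Uniformly in $F$,
$$\mathbb E_Q[H(Y)F(\Lambda)]\ge\delta\,\mathbb E_QF(\Lambda+\zeta\delta_\xi)-o(1). \tag{17}$$
Since $\delta/(e^\delta-1)\ge1-\delta$, (16) and (17) show that the law with $Q$-density proportional to $H(Y)$ is within total variation distance $\delta+o(1)$ of the law of $\Lambda+\zeta\delta_\xi$.

It remains to control $\xi$. If $\theta^*>0$, then (5) and dominated convergence give
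$$P(\xi\notin C_0)\le\delta^{-1}\int_{x\notin C_0}(e^{\varepsilon y}-1)\,d\mathfrak n\to0.$$
If $\theta^*=0$, then $H$ is convex. So $\tilde H=H\mathbf 1_{(1,\infty)}$ satisfies $\tilde H(au)\le a\tilde H(u)$ for $0\le a\le1$. On $\{\zeta>0\}$, the point $\xi$ has the subprobability density
$$p(x)=\delta^{-1}\int_{z>0}\tilde H(zg(x))\,\nu(dz).$$
Suppose $\gamma=\max g>0$, since otherwise $p=0$, and let $O$ be the bounded set $\{g>\gamma/2\}$. For $x\notin O$ and $x'\in O$, we have $p(x)\le2|g(x)|\,p(x')/\gamma$. Averaging over $x'$ gives $p(x)\le2|g(x)|/(\gamma|O|)$. This bound is integrable and independent of $\varepsilon$ and $\delta$. The part $\{\zeta<0\}$ is treated in the same way.

Finally, take $\delta_n\to0$ and then $\varepsilon_n\to0$ fast enough. ∎

*Proof of Lemma 5.3.* Let $u^0\notin\Sigma_{k-1}$. There are a finite set $\mathcal R_0\subset\mathcal R$ and $\delta>0$ such that $\max_{\rho\in\mathcal R_0}|u_\rho-u^0_\rho|\ge3\delta$ for all $u\in\Sigma_{k-1}$. Put
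$$O=\Big\{u:\max_{\rho\in\mathcal R_0}|u_\rho-u_\rho^0|<\delta\Big\}.$$
If a measure with $k$ atoms has $S\in O$, removing one atom leads into $\Sigma_{k-1}$. Hence
$$\max_{\rho\in\mathcal R_0}|z_if_\rho(x_i)|>2\delta\quad\text{for all }i. \tag{18}$$
As $f_\rho\in L^\alpha$, it follows that $\mu_k(S\in O)<\infty$.

Let $F\ge0$ be a bounded continuous function of finitely many coordinates $\mathcal R_1\supset\mathcal R_0$ that vanishes off $O$. Let $\mathcal R_2\subset C_c^\infty(r,\infty)$ be finite. Put $\mathbf g_j=(f_\rho)_{\rho\in\mathcal R_j}$, $\mathbf g=(\mathbf g_1,\mathbf g_2)$ and $V=(V_1,V_2)=I(\mathbf g)$. For $l\ge0$ and $\Phi(v)=F(v_1)e^{-l|v_2|}$, we claim that
$$L^{\alpha k}\,\mathbb E\Phi(V/L)\to\frac1{k!}\int\Phi\Big(\sum_iz_i\mathbf g(x_i)\Big)d\mu_k\quad\text{as }L\to\infty. \tag{19}$$

Fix $0<\varepsilon<\delta/(2\alpha k)$, and call a point *large* if $|z\mathbf g(x)|>\varepsilon L$. Replace $z$ by $z/L$ and multiply the intensity of the large points by $L^\alpha$. By (P1) and boundedness of $\mathbf g$, the result converges in total variation to the finite measure $\mathbf 1\{|z\mathbf g(x)|>\varepsilon\}\mu$.

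Let $V'$ be $V$ minus the contributions of the large points. It is independent of them, and it has bounded mean, variance $O(L)$ and jumps bounded by $\varepsilon L$. So $V'/L\to0$ in probability, and each coordinate satisfies
$$\log\mathbb Ee^{\pm\theta V'_j}\le C\theta+CL\theta^2e^{\theta\varepsilon L},\qquad\theta>0.$$
The choice $\theta=(\log L)/(2\varepsilon L)$ gives $P(|V'|>\delta L)=O(L^{-\delta/(2\varepsilon)})=o(L^{-\alpha k})$.

With fewer than $k$ large points, $\Phi(V/L)\ne0$ requires $|V'|>\delta L$. More than $k$ large points occur with probability $O(L^{-\alpha(k+1)})$. Exactly $k$ large points give the limit in (19), where (18) allows us to drop the restriction $|z_i\mathbf g(x_i)|>\varepsilon$. This proves the claim.

The vector $V_1$ is $\mathcal F_{(-\infty,0]}$-measurable and $V_2$ is $\mathcal F_{[r,\infty)}$-measurable. By (3),
$$\mathbb E\Phi(V/L)\ge\big(\mathbb Ee^{-l|V_2|/L}-\phi(r)\big)\,\mathbb EF(V_1/L).$$
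Applying (19) to both sides yields
$$\int F(S)\,e^{-l\left|\sum_iz_i\mathbf g_2(x_i)\right|}\,d\mu_k\ge(1-\phi(r))\int F(S)\,d\mu_k.$$
Let $l\to\infty$, and then let $\mathcal R_2$ increase to a dense set. The exponential factor decreases to the indicator that $f*\sigma=0$ on $(r,\infty)$. For distinct $x_i$ and nonzero $z_i$, we have $\max\operatorname{supp}(f*\sigma)=\max_ix_i$. So this indicator equals $\mathbf 1\{\max_ix_i\le r\}$ for $\mu_k$-almost every configuration.

The functions $F$ are dense among the nonnegative integrable functions on $O$ for the finite measure $\mu_k\circ S^{-1}$. This proves (7) for $B\subset O$. Countably many such sets $O$ cover the complement of $\Sigma_{k-1}$, which gives the general case. ∎

## References

[1] W. Karcher, S. Roth, E. Spodarev, C. Walk. An inverse problem for infinitely divisible moving average random fields. arXiv:1705.09542, 2017.

[2] J. Glück, S. Roth, E. Spodarev. A solution to a linear integral equation with an application to statistics of infinitely divisible moving averages. arXiv:1807.02003, 2018.

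[3] I. A. Ibragimov, Yu. V. Linnik. *Independent and Stationary Sequences of Random Variables.* Wolters-Noordhoff, 1971.

[4] R. C. Bradley. A caution on mixing conditions for random fields. *Statist. Probab. Lett.* 8, 1989.

[5] K. B. Athreya, S. G. Pantula. Mixing properties of Harris chains and autoregressive processes. *J. Appl. Probab.* 23, 1986.

[6] R. Passeggeri, A. E. D. Veraart. Mixing properties of multivariate infinitely divisible random fields. *J. Theoret. Probab.* 32, 2019.

[7] C. Gouriéroux, J.-M. Zakoïan. Local explosion modelling by non-causal process. *J. R. Stat. Soc. Ser. B* 79, 2017.

[8] S. Fries. Path prediction of aggregated $\alpha$-stable moving averages using semi-norm representations. arXiv:1809.03631, 2018.

[9] S. Foss, D. Korshunov. Lower limits and equivalences for convolution tails. *Ann. Probab.* 35, 2007.

[10] D. Denisov, S. Foss, D. Korshunov. On lower limits and equivalences for distribution tails of randomly stopped sums. *Bernoulli* 14, 2008.

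[11] F. Lindskog, S. I. Resnick, J. Roy. Regularly varying measures on metric spaces: hidden regular variation and hidden jumps. *Probab. Surv.* 11, 2014.

[12] C.-H. Rhee, J. Blanchet, B. Zwart. Sample path large deviations for Lévy processes and random walks with regularly varying increments. *Ann. Probab.* 47, 2019.

[13] B. S. Rajput, J. Rosiński. Spectral representations of infinitely divisible processes. *Probab. Theory Related Fields* 82, 1989.

[14] V. V. Petrov. *Sums of Independent Random Variables.* Springer, 1975.

[15] R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* 2, 2005.
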